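\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SWs}{\mathrm{SW}_{\mathrm{Sum}}}
\newcommand{\SWp}{\mathrm{SW}_{\mathrm{Product}}}
\newcommand{\Pieps}{\Pi_\epsilon^{\mathrm{eq}}}
\newcommand{\heps}{\hat\epsilon}
\newcommand{\cT}{\mathcal{T}}

\title{Under SETH, Exhaustive Search Is Essentially Optimal for Selecting Pure Stationary Approximate Equilibria in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
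We determine the exponential cost of selecting a welfare-optimal approximate equilibrium among the pure stationary profiles $\Pi$ of a discounted stochastic game. Fix two or more agents with at least two actions each, a discount factor, and positive tolerances. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm solves the problem in time $|\Pi|^{1-\delta}$ for any $\delta>0$. This holds for product welfare, and for sum welfare when the tolerances are finite. It holds even if all transition probabilities, equilibrium margins and the welfare gap are at least inverse polynomial in the number of states, with a degree that depends on $\delta$. Consequently, learning dynamics with polynomial computation per stage need $|\Pi|^{1-o(1)}$ stages, however they explore and communicate, and one bit per stage suffices to match this exponent. Zero tolerance is easier. If all equilibria are strict and the $n$ agents have equally many actions, the exponent is exactly $1-1/n$ under SETH. For two or three agents and positive transition probabilities, exhaustive search can be beaten even with ties, at inverse-polynomial welfare accuracy.
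\end{abstract}

\section{Introduction}

Agents who share a dynamic environment can often sustain many equilibria, and a system designer would like them to settle on a good one. In a stochastic game with state set $S$ and joint action set $A$, even the pure stationary profiles form a set $\Pi$ of size $|A|^{|S|}$. The usefulness of any selection method therefore depends on how much of this set it has to examine.

\citet{KDS26} recently introduced Decentralized Optimal Equilibrium Learning (DOEL) for this task. Each agent tolerates a prescribed loss relative to its best response, and single-bit signals steer play toward the tolerated profile of highest welfare. Their regret bound is logarithmic in the horizon, up to a term caused by exploration noise. However, DOEL samples uniformly from $\Pi$, and its exploration length carries a factor $|\Pi|^2$. Its authors suggest, without proof, that the underlying optimization admits little beyond exhaustive search. They also propose adaptive and structure-aware exploration as a way to improve efficiency.

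There is reason to expect a large improvement. The game has only $O(|S|^2)$ parameters, and a best response can be computed in polynomial time. The problem is known to be NP-hard in closely related models, but this would still allow, for example, a meet-in-the-middle method that takes $\sqrt{|\Pi|}$ steps.

We show that, under the randomized Strong Exponential Time Hypothesis (SETH), the exponent of $|\Pi|$ can be lowered to one and no further. The lower bound holds for every fixed profile of positive tolerances under product welfare, and for finite positive tolerances under sum welfare. It already holds for two agents with two actions each, where it excludes time $(4-\delta)^{|S|}$. The hard games have a unique optimum, inverse-polynomial margins and positive transition probabilities, so their models are easy to learn. The bound therefore transfers to all dynamics with polynomial computation per stage, including centralized ones.

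We also show that tolerance is itself a source of difficulty. With zero tolerance and strict equilibria, the strategies of one agent can be dropped from the search, and under SETH nothing more can be saved. With zero tolerance and arbitrary ties, we beat exhaustive search for two or three agents, given positive transition probabilities and an inverse-polynomial welfare accuracy.

The lower bounds share one mechanism. We represent a sparse constraint system by a game with one state per variable and no state per constraint. Each constraint becomes a short path through its own variables, and a violation appears as a nonzero digit at a known position of the discounted value.

\subsection{Related Works}

Content/discontent dynamics were introduced for welfare maximization by \citet{MYP14} and for efficient equilibrium selection by \citet{PY12}, and \citet{MB13} added one-bit messages. These works give asymptotic guarantees. Finite-time guarantees were obtained for normal-form games by \citet{KDS25}, for stochastic games by \citet{KDS26}, and over dynamic networks by \citet{KS26}. All three prove upper bounds that rest on uniform exploration.

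The closest lower bounds are NP-hardness results. \citet{Fei00} proved NP-hardness for deterministic stationary policies of constrained discounted Markov decision processes (MDPs), and \citet{CMH06} did so for multi-objective MDPs. \citet{UW11} proved that finding a pure stationary equilibrium with payoff constraints is NP-complete in turn-based stochastic games. More recent work establishes NP-hardness for approximate stationary equilibria with payoff constraints \citep{ABCT25} and for stationary welfare maximization under heterogeneous discounting \citep{BPS26}. Other strategy classes behave differently: mixed stationary equilibria are PPAD-hard to find \citep{DGZ23}, and the approximate constrained problem with memory is PSPACE-hard \citep{BHT26}.

To our knowledge, no earlier result determines the base of the exponential in the number of states. A reduction from satisfiability that spends a state on each clause loses a constant factor in the exponent. A reduction from subset sum starts from a problem that already has a square-root speedup \citep{HS74}. Our main reduction adds just two states to the variables.

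Several ingredients are borrowed. Packing many conditions into one number and enumerating its admissible values is a familiar device in fine-grained reductions \citep{ALW14,Wil18}. Coloring the square of a bounded-degree graph to obtain short local names was used for tight lower bounds by \citet{CFG17}. Speeding up exhaustive search through triangle detection is due to \citet{Wil05}. The new step is to make the path expansion of a discounted value evaluate the constraints.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:encoding} constructs the hard games. Sections~\ref{sec:results} and~\ref{sec:proofs} state and prove the theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. Three lemmas are proved in Appendices~\ref{app:source}--\ref{app:strict}.

\section{Problem Formulation}\label{sec:problem}

A stochastic game has a finite state set $S$, an initial state $s_0$, action sets $A^i$, reward functions $r^i:S\times A\to\mathbb{Q}$ with $A:=\prod_iA^i$, a rational transition kernel $p$, and a discount factor $\gamma$. The following are \emph{fixed constants} throughout:
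\begin{itemize}
\item the number of agents $n\ge2$;
\item the action sets $A^i=\{0,\dots,m_i-1\}$, where $m_1\ge\dots\ge m_n\ge2$;
\item the rational discount factor $\gamma\in(0,1)$;
\item the tolerances $\epsilon^i$, each a nonnegative rational or $\infty$.
\end{itemize}
The notation $O^*(\cdot)$ hides factors polynomial in the description length of the instance. A randomized algorithm must succeed with probability at least $2/3$.

Let $\Pi^i:=(A^i)^S$ be the pure stationary strategies of agent $i$, and let $\Pi:=\prod_i\Pi^i$. The \emph{utility} and the \emph{slack} of agent $i$ are
\[
U^i(\pi):=\E\Big[\sum_{t\ge0}\gamma^tr^i(s_t,a_t)\Big],\qquad
\sigma^i(\pi):=U^i(\pi)-\max_{\tilde\pi^i\in\Pi^i}U^i(\tilde\pi^i,\pi^{-i})+\epsilon^i .
\]
Both can be computed in polynomial time by linear programming.

\begin{definition}[Equilibrium]
The set of \emph{$\epsilon$-equilibria} is $\Pieps:=\{\pi\in\Pi:\sigma^i(\pi)\ge0\ \forall i\}$. For $\epsilon=0$ they are called \emph{exact}. An exact equilibrium is \emph{strict} if each $\pi^i$ is the only best response to $\pi^{-i}$ in $\Pi^i$.
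\end{definition}

\begin{definition}[Optimal Equilibrium]
An \emph{optimal $\epsilon$-equilibrium} $\pi_*$ maximizes the welfare $\SW$ over $\Pieps$. We use the two examples of \citet{KDS26}, namely $\SWs:=\sum_iU^i$ and, for positive utilities, $\SWp:=\sum_i\log U^i$.
\end{definition}

\begin{definition}[Regular Game]
For a positive integer $c$, a game is \emph{$c$-bounded} if $|r^i|\le c$ and $U^i\ge1/c$ on $\Pi$ for all $i$, all transition probabilities are positive, and all rewards and probabilities have denominators at most $|S|^c$. It is \emph{$c$-regular} if, in addition,
\begin{itemize}
\item[(i)] some $\pi_*\in\Pieps$ exceeds every other $\epsilon$-equilibrium in welfare by at least $|S|^{-c}$, and
\item[(ii)] $|\sigma^i(\pi)|\ge|S|^{-c}$ for all $i$ and all $\pi\in\Pi$.
\end{itemize}
\end{definition}

\begin{definition}[Efficient Dynamics]
\emph{Efficient dynamics} are a randomized algorithm that interacts with the game for $T$ stages using $T\cdot\mathrm{poly}(|S|,\log T)$ time. At stage $t$ it names a profile $\pi_t\in\Pi$. It then executes $\tilde\pi_t$, which is either $\pi_t$ or the perturbation of $\pi_t$ in which each agent acts uniformly at random with probability $\varepsilon$. The regret is
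\[
R_T:=T\cdot\SW(\pi_*)-\sum_{t=0}^{T-1}\SW(\tilde\pi_t).
\]
\end{definition}

This definition places no limit on observation or communication. It covers DOEL with any polynomial-time MDP solver.

We will use a standard perturbation bound. If $|r^i|\le r_{\max}$ and two kernels satisfy $\|p(\cdot|s,a)-p'(\cdot|s,a)\|_1\le\lambda$ for all $(s,a)$, then
\begin{equation}\label{eq:perturb}
|U^i_p(\pi)-U^i_{p'}(\pi)|\le\lambda\, r_{\max}/(1-\gamma)^2 .
\end{equation}
It follows from the identity $v-v'=\gamma(I-\gamma P')^{-1}(P-P')v$ for the value vectors and transition matrices of $\pi$. In the same way, an $\varepsilon$-perturbation changes each utility by $O(\varepsilon r_{\max})$.

\begin{remark}
Conditions (i) and (ii) are quantitative forms of the uniqueness and non-degeneracy conditions of \citet[Assumption~2]{KDS26}. That paper imposes them on the $\varepsilon$-perturbed game. A $c$-regular game satisfies them there too when $\varepsilon\le|S|^{-c-1}$ and $|S|$ is large.
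\end{remark}

\section{Encoding Constraints in Discounted Values}\label{sec:encoding}

A reduction that preserves the exponent of $|\Pi|$ faces two obstacles:
\begin{itemize}
\item Almost every state must carry a free choice of joint action. Hard instances have many more constraints than variables, so constraints cannot have their own states.
\item Accuracy must remain inverse polynomial, since otherwise the game could not be learned efficiently. So constraints cannot have their own digits either.
\end{itemize}
We overcome both by letting all constraints of the same local type share one digit.

\subsection{Path-Encoding Mechanism}\label{sec:mechanism}

A \emph{$(q,k,d)$-system} consists of a set $V$ of $M$ variables, an alphabet $\Sigma$ of size $q$, and a list of forbidden \emph{patterns}. A pattern assigns symbols to a nonempty set of at most $k$ variables, called its \emph{scope}. Each variable occurs in at most $d$ patterns. A \emph{solution} is an $x\in\Sigma^V$ that extends no pattern.

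\emph{Graph.} Join two variables if they share a scope. All degrees are at most $kd$. Greedily choose a coloring $\chi:V\to\{0,\dots,(kd)^2\}$ in which variables at distance one or two get different colors. Direct each edge toward the higher color. The result is acyclic. Each scope, sorted by color, is a directed path, and we call its first variable the \emph{root} of the pattern. A single variable counts as a path.

\emph{Labels.} The \emph{shape} of a pattern $\omega$ with scope $P$ is the set $\{(\chi(t),\omega_t):t\in P\}$. Let $\mathcal F_s$ be the family of shapes of the patterns rooted at $s$. A \emph{label} is a triple consisting of a color, a family of sets of color--symbol pairs, and a symbol. The number $L$ of labels depends only on $(q,k,d)$. Number them $0,\dots,L-1$, and put
\[
e(s,a):=2^{\ell},\quad\text{where $\ell$ is the number of the label }(\chi(s),\mathcal F_s,a).
\]

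\emph{Positions.} Let $D:=2^L-1$. Through its binary expansion, each $j\in\{1,\dots,D\}$ corresponds to a nonempty set of labels. Call $j$ \emph{bad} if these labels have distinct colors and the set of their color--symbol pairs belongs to the family carried by the label of lowest color. Let $J$ be the set of positions that are not bad.

\emph{Values.} For an integer base $B\ge2$, an assignment $x\in\Sigma^V$ and a set $W\subseteq V$, define
\begin{equation}\label{eq:f}
f_x(s):=B^{-e(s,x_s)}\Big(1+\sum_{t:\,s\to t}f_x(t)\Big),\qquad F_W(x):=\sum_{s\in W}f_x(s).
\end{equation}
The set of \emph{targets} is
\[
\cT_B:=\Big\{\sum_{j\in J}\alpha_jB^{-j}:\alpha_j\in\{0,\dots,B-1\}\Big\},\qquad|\cT_B|\le B^D .
\]
The recursion \eqref{eq:f} has the form of a Bellman evaluation equation. Proposition~\ref{prop:encode} will show that solutions are exactly the assignments whose sums are targets.

\subsection{The Game for Positive Tolerances}\label{sec:game1}

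Suppose that all $\epsilon^i>0$. Let $\heps^i:=\epsilon^i$ if this is finite, and $\heps^i:=1$ otherwise. Take a system with alphabet $\Sigma=A$ and large $M$, and set
\[
B:=M+1,\qquad\theta:=\frac{\gamma B^{-D}}{2M},\qquad u:=2+\max_i\heps^i,\qquad\rho:=\tfrac12\min\{1,\heps^1,\dots,\heps^n\}.
\]
Let $z^1=1$, $z^2=-1$ and $z^i=0$ for $i\ge3$. For each $\tau\in\cT_B$ we define a game on $S=V\cup\{s_0,\bot\}$.
\begin{itemize}
\item At $s\in V$ under joint action $a$, let $w:=B^{-e(s,a)}$. Agent $i$ receives $z^iw$. Play moves to each out-neighbor of $s$ with probability $w/\gamma$, and otherwise to $\bot$. For large $M$, it moves to $\bot$ with probability at least $1/2$.
\item The state $\bot$ is absorbing. Agent $i$ receives $0$ if $a^i=0$, and $-(1-\gamma)\rho$ otherwise.
\item At $s_0$, action $0$ means \emph{enter} and any other action means \emph{exit}. If all agents enter, agent $i$ receives $3u-z^i\gamma\tau/M$, and play moves to a uniform state of $V$. Otherwise play moves to $\bot$, each entering agent receives $1$, and an exiting agent $i$ receives $3u+\heps^i-\theta$ if it exits alone and $u$ if not.
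\end{itemize}
Call this game $G^0_\tau$. The game $G_\tau$ is obtained by replacing its kernel $p$ with $(1-\theta^3)p+\theta^3\,\mathrm{Unif}(S)$.

The initial state is a prisoner's dilemma in which the gain from exiting uses up all but $\theta$ of each tolerance. Any difference between $F_V$ and $\tau$ acts as a transfer between agents 1 and 2, and it pushes one of them past its tolerance.

\subsection{The Game for Exact Equilibria}\label{sec:game2}

Now take a system over the alphabet
\[
\Sigma:=\Big\{a\in A:\sum_ia^i\equiv0\pmod{m_1}\Big\},\qquad q=|A|/m_1\ge2 .
\]
Let $\beta:=\gamma/2$ and $\delta\in(0,1)$. Since $D$ does not depend on the base, we can choose a constant $B=2^b$ with
\begin{equation}\label{eq:B}
B\ge kd/\beta\qquad\text{and}\qquad Db+2\le\delta(B-1).
\end{equation}
Put $\theta':=\beta B^{-D-1}/2$, and split $V$ into $\lceil M/(B-1)\rceil$ blocks of size less than $B$.

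The states are the variables, a state $\bot$, and the following states for each block $W$: the \emph{digit states} $Q_W:=\{(W,j,l):j\in J,\ 0\le l<b\}$ and two \emph{test states} $(W,+)$ and $(W,-)$. An agent who is \emph{fined} at a stage loses $3$. Agent 1 may also earn a \emph{bonus}. There are no other rewards. The rules below define the fines, the bonuses and a kernel $p_0$. Unspecified bonuses are zero, and all unspecified probability goes to $\bot$.
\begin{itemize}
\item At $s\in V$, everyone is fined if $a\notin\Sigma$. If $a\in\Sigma$, the bonus is $w:=B^{-e(s,a)}$, and play moves to each out-neighbor with probability $w/\beta$.
\item At $(W,j,l)$, agent 1 is fined unless $a^1=\min\{a^2,1\}$, and agent $i\ge2$ is fined unless $a^i=\min\{a^1,1\}$. The bonus is $2^lB^{-j}$ if $a=(1,\dots,1)$.
\item At $(W,\pm)$, agent 1 is fined if both $a^1$ and $a^2$ are nonzero, and agent 2 is fined if exactly one of them is. Agent $i\ge3$ is fined if $a^i\ne0$. The bonus is $\theta'$ if $a^1=0$.
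\item From $(W,+)$, play moves to each state of $W$ with probability $1/B$ if $a^1=0$, and to each state of $Q_W$ with probability $1/B$ if $a^1\ne0$. From $(W,-)$, the roles of $W$ and $Q_W$ are exchanged.
\item At $\bot$, agent $i$ is fined if $a^i\ne0$.
\end{itemize}
By \eqref{eq:B}, $p_0$ is a valid kernel. The game $G'$ has these rewards, initial state $\bot$, discount factor $\gamma$ and kernel $\frac12p_0+\frac12\mathrm{Unif}(S)$. The digit states let the agents choose a target for each block, and the test states check that it is met.

\section{Main Results}\label{sec:results}

Our lower bounds rest on the randomized form of the hypothesis of \citet{IP01}. The upper bounds are unconditional.

\begin{assumption}[SETH]\label{assm:seth}
For every $\delta>0$ there is an $h$ such that no randomized algorithm decides the satisfiability of $h$-CNF formulas on $\nu$ variables in time $O^*(2^{(1-\delta)\nu})$.
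\end{assumption}

Exhaustive search finds an optimal equilibrium in time $O^*(|\Pi|)$. The first theorem shows that this exponent is the right one for positive tolerances.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assm:seth} holds and $\epsilon\in(0,\infty]^n$. Let $\SW=\SWp$, or let $\SW=\SWs$ with all tolerances finite. For every $\delta\in(0,1)$ there is a $c$ such that no randomized algorithm finds the optimal $\epsilon$-equilibrium of every $c$-regular game in time $O^*(|\Pi|^{1-\delta})$.

If all tolerances are finite, the same bound holds for finding an $\epsilon$-equilibrium that gives at least one agent at least half of its utility at $\pi_*$.
\end{theorem}

The second theorem gives the corresponding statement for learning.

\begin{theorem}\label{thm:learn}
Let $\epsilon$ and $\SW$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] Under Assumption~\ref{assm:seth}, for every $\delta\in(0,1)$ there is a $c$ with the following property. For any efficient dynamics, there are $c$-regular games with arbitrarily many states in which, for $T=\lfloor|\Pi|^{1-\delta}\rfloor$,
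\[
\Pr(\pi_t\ne\pi_*\text{ for all }t<T)\ge1/3 .
\]
If $\SW=\SWp$ and $\varepsilon\le|S|^{-c-1}$, then also $\E[R_T]\ge T/(4|S|^c)$ in these games.
\item[(ii)] For every $c$, there are efficient dynamics with $\varepsilon=0$ for which, in every $c$-regular game, both $\E[R_T]$ and the expected number of stages with $\pi_t\ne\pi_*$ are at most $O^*(|\Pi|+\log T)$. The agents follow a common schedule, observe only the states and their own rewards, and broadcast at most one bit per stage.
\end{itemize}
\end{theorem}

The bounds of \citet{KDS26} have the form $C_1+C_2\log T+\overline C\varepsilon T$, with $\overline C$ independent of $|S|$. By part (i), any bound of this form for efficient dynamics, product welfare and $\varepsilon\le|S|^{-c-1}$ must have $C_1+C_2\ge|\Pi|^{1-2\delta}$ on some arbitrarily large regular games. Part (ii) is elementary and is included to show that the exponent is attained. We make no regret claim in part (i) for the sum. Regret does not charge for leaving $\Pieps$, and the unconstrained maximizer of the sum is the solution of an MDP.

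The remaining theorems concern zero tolerance. When transition probabilities are positive, distinct strategies have distinct occupancy measures. For almost all rewards, therefore, every exact equilibrium is strict.

\begin{theorem}\label{thm:strict}
If all exact equilibria of a game are strict, they can be listed in time $O^*(|\Pi|/|\Pi^1|)$. Under Assumption~\ref{assm:seth}, for every $\delta\in(0,1)$ there is a $c$ such that no randomized algorithm finds an exact equilibrium in time $O^*((|\Pi|/|\Pi^1|)^{1-\delta})$, even under these promises:
\begin{itemize}
\item rewards lie in $[-3,1]$ and all transition probabilities are at least $1/(2|S|)$;
\item $\Pi$ contains exactly one exact equilibrium, and it is strict;
\item at every other profile in $\Pi$, some agent can gain at least $1/(c|S|)$.
\end{itemize}
\end{theorem}

With equal action sets, $|\Pi|/|\Pi^1|=|\Pi|^{1-1/n}$. The last theorem shows that, for two or three agents, ties do not bring the exponent back to one.

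\begin{theorem}\label{thm:ties}
Let $n\in\{2,3\}$, $\epsilon=0$ and $\SW\in\{\SWs,\SWp\}$. There is a $\delta_0>0$, depending only on the action sets, such that the following holds for every $c$. A deterministic algorithm decides in time $O^*(|\Pi|^{1-\delta_0})$ whether a $c$-bounded game has an exact equilibrium in $\Pi$. If it does, the algorithm returns one whose welfare is within $|S|^{-c}$ of the optimum.
\end{theorem}

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:ties}}\label{sec:proofs}

Each lower bound starts from a hard constraint system, encodes it in values, and reads the solution off an equilibrium. The first step is a routine consequence of known results, proved in Appendix~\ref{app:source}.

\begin{lemma}\label{lem:source}
Under Assumption~\ref{assm:seth}, for every $q\ge2$ and $\delta\in(0,1)$ there are $k$ and $d$ such that no randomized algorithm solves every $(q,k,d)$-system that has exactly one solution in time $O^*(q^{(1-\delta)M})$.
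\end{lemma}

The second step is the correctness of the mechanism in Subsection~\ref{sec:mechanism}.

\begin{proposition}\label{prop:encode}
If $|W|<B$, then $F_W(x)$ is a multiple of $B^{-D}$ in $[0,1)$. For any partition of $V$ into blocks of size less than $B$, an assignment $x$ is a solution if and only if $F_W(x)\in\cT_B$ for every block $W$.
\end{proposition}

\begin{proof}
For a directed path $P$, let $e_x(P):=\sum_{t\in P}e(t,x_t)$. Unrolling \eqref{eq:f} gives
\[
f_x(s)=\sum_{P\text{ starting at }s}B^{-e_x(P)} .
\]
Colors increase along $P$, so its labels are distinct. Hence $e_x(P)\in\{1,\dots,D\}$ is the position that corresponds to the set of these labels.

A path is determined by its first variable and its set of colors. Indeed, the colors are visited in increasing order, and no variable has two neighbors of the same color. Distinct paths from $s$ therefore have distinct positions. It follows that
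\[
F_W(x)=\sum_{j=1}^D\alpha_jB^{-j},\qquad\alpha_j:=\#\{P\text{ starting in }W:e_x(P)=j\}\le|W|\le B-1 .
\]
Thus the $\alpha_j$ are the base-$B$ digits of $F_W(x)$, which proves the first claim. Moreover, $F_W(x)\in\cT_B$ exactly when no path starting in $W$ has a bad position.

It remains to show that some path has a bad position if and only if $x$ extends a pattern. Let $P$ start at $s$. Its label of lowest color carries the family $\mathcal F_s$, so $e_x(P)$ is bad if and only if
\begin{equation}\label{eq:bad}
\{(\chi(t),x_t):t\in P\}\in\mathcal F_s .
\end{equation}
If $x$ extends a pattern, then its scope is a path satisfying \eqref{eq:bad}. Conversely, suppose that \eqref{eq:bad} holds, and take a pattern rooted at $s$ with this shape. Its scope is a path from $s$ with the same colors as $P$, so it equals $P$. Equality of the shapes then says that $x$ extends the pattern.
\end{proof}

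The third step identifies the equilibria of the two games. The proofs are in Appendices~\ref{app:tolerant} and~\ref{app:strict}. We call $G_\tau$ \emph{planted} if the system has exactly one solution $x_*$ and $\tau=F_V(x_*)$. This number is a target by Proposition~\ref{prop:encode}.

\begin{lemma}\label{lem:tolerant}
For all $k,d$ there is a $c$ such that the following holds when $M$ is large. Let $G_\tau$ be planted, and let $\pi_*$ play $x_*$ on $V$ and $(0,\dots,0)$ at $s_0$ and $\bot$. Then $G_\tau$ is $c$-bounded, and:
\begin{itemize}
\item[(i)] $\pi_*\in\Pieps$, and $|\sigma^i(\pi)|\ge|S|^{-c}$ for all $i$ and $\pi$;
\item[(ii)] $\SWp(\pi_*)\ge\SWp(\pi)+|S|^{-c}$ for all $\pi\in\Pi\setminus\{\pi_*\}$;
\item[(iii)] if all tolerances are finite, then $U^i(\pi)<U^i(\pi_*)/2$ for all $i$ and all $\pi\in\Pieps\setminus\{\pi_*\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:strict}
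All exact equilibria of $G'$ are strict, and restriction to $V$ maps them bijectively onto the solutions. At every other profile, some agent can gain at least $\gamma\theta'/(2|S|)$.
\end{lemma}

\subsection{Final Step for Theorem \ref{thm:main}}

Take $k,d$ from Lemma~\ref{lem:source} with $q=|A|$, and take $c$ from Lemma~\ref{lem:tolerant}. Large planted games are $c$-regular with optimum $\pi_*$. For the product this follows from (i) and (ii). For the sum it follows from (i) and (iii), since the welfare gap is at least $n/(2c)\ge|S|^{-c}$.

Suppose that a fast algorithm exists, and consider a system with exactly one solution. Run the algorithm on $G_\tau$ for each $\tau\in\cT_B$, stopping it at its time bound. Test whether the restriction of each output to $V$ is a solution. One of these games is planted, so we find the solution with probability at least $2/3$. There are at most $(M+1)^D$ targets and $|\Pi|=q^{M+2}$. The total time is therefore $O^*(q^{(1-\delta)M})$, contradicting Lemma~\ref{lem:source}.

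For the second statement, (iii) shows that $\pi_*$ is the only admissible output in a planted game. The same argument then applies. \qed

\begin{remark}
The mechanism also applies to a single agent. Use a system with $q=2$, keep the rewards of agent 1 on $V$, give zero reward elsewhere, and let $s_0$ lead uniformly to $V$. A policy $x$ then has value $\gamma F_V(x)/M$. Under Assumption~\ref{assm:seth}, a deterministic stationary policy with a prescribed value in a two-action MDP therefore cannot be found in time $O^*((2-\delta)^{|S|})$. A prescribed value amounts to two linear constraints, so exhaustive search is also optimal in the exponent for the constrained problem of \citet{Fei00}.
\end{remark}

\subsection{Final Step for Theorem \ref{thm:learn}}

For (i), take $k,d,c$ as above. Suppose that, in all sufficiently large planted games, the dynamics name $\pi_*$ within $T$ stages with probability more than $2/3$. Simulate the dynamics twice on each $G_\tau$, sampling each transition within total variation distance $1/(10T)$, and test every named profile. On the planted game, each run succeeds with probability more than $1/2$. We thus find the solution with probability more than $3/4$ in time $O^*(q^{(1-\delta)M})$, contradicting Lemma~\ref{lem:source}.

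Hence there are arbitrarily large planted games in which $\pi_*$ is never named, with probability at least $1/3$. By Lemma~\ref{lem:tolerant}(ii), each named profile other than $\pi_*$ loses at least $|S|^{-c}$ in product welfare. Perturbed execution changes the welfare by $O(\varepsilon)$, because utilities are at least $1/c$. For $\varepsilon\le|S|^{-c-1}$ and large $|S|$, we obtain
\[
\E[R_T]\ge T\big(\tfrac13|S|^{-c}-O(\varepsilon)\big)\ge T/(4|S|^c).
\]

For (ii), the agents first play each joint action for $K$ consecutive stages, in an agreed order. Given the past, each state occurs next with probability at least $|S|^{-c}$. Fix a large constant $C$. By the Chernoff and Hoeffding inequalities, some $K=\mathrm{poly}(|S|)\log(2T)$ ensures the following with probability at least $1-1/T$. Every pair $(s,a)$ is visited at least $K':=\lfloor K|S|^{-c}/2\rfloor$ times, and the empirical law of its first $K'$ transitions is within $|S|^{-c}/C$ of $p(\cdot|s,a)$ in $\ell_1$.

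The schedule reveals the joint actions, so all agents hold the same estimated kernel. On the event above, each also knows its own rewards exactly. Each broadcasts them using $O(|S|\log|S|)$ bits. The agents then spend $|\Pi|$ stages evaluating one profile per stage in the estimated game, and commit to its best $\epsilon$-equilibrium. For large $C$, regularity and \eqref{eq:perturb} show that this profile is $\pi_*$. The failure event adds at most one stage in expectation, and the regret of any stage is bounded by a constant. \qed

\subsection{Final Step for Theorem \ref{thm:strict}}

For each choice of $(\pi^2,\dots,\pi^n)$, compute one best response of agent 1 and test the resulting profile. This finds all strict equilibria in the stated time.

For the lower bound, apply Lemma~\ref{lem:source} with $q=|A|/m_1$ and with $\delta^2$ in place of $\delta$. Given a system with exactly one solution, build $G'$. Since $\theta'$ is a constant, Lemma~\ref{lem:strict} gives all the promises. By \eqref{eq:B},
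\[
|S|\le M+\lceil M/(B-1)\rceil(Db+2)+1\le(1+\delta)M+O(1).
\]
Hence $(|\Pi|/|\Pi^1|)^{1-\delta}=q^{(1-\delta)|S|}=O(q^{(1-\delta^2)M})$. The equilibrium reveals the solution, so an algorithm with this running time contradicts Lemma~\ref{lem:source}. \qed

\subsection{Proof of Theorem \ref{thm:ties}}

Let $O^i_s(\pi^{-i})\subseteq A^i$ be the set of optimal actions at $s$ in the MDP that agent $i$ faces against $\pi^{-i}$. Every state is visited with positive probability. The set of best responses is therefore exactly $\prod_sO^i_s(\pi^{-i})$.

At an exact equilibrium, the welfare term of agent $i$ is its best-response value, or the logarithm of that value. This quantity depends only on $\pi^{-i}$. Let $\phi^i(\pi^{-i})$ approximate it within $|S|^{-c}/6$ by a multiple of $|S|^{-c}/6$. At every exact equilibrium, $\sum_i\phi^i$ is then within $|S|^{-c}/2$ of the welfare. By $c$-boundedness, $\phi^i$ ranges over a grid of polynomial size. So it suffices to fix grid values $\varphi^1,\dots,\varphi^n$ and find an equilibrium with $\phi^i(\pi^{-i})=\varphi^i$ for all $i$, if there is one. At the end we return the equilibrium with the largest $\sum_i\varphi^i$.

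Call $s$ \emph{binding} for agent $i$ if $O^i_s(\pi^{-i})\ne A^i$. We run two searches.

\emph{Many binding states.} For each $i$ and each $\pi^{-i}$ with more than $|S|/150$ binding states, list and test all best responses. There are at most $|\Pi^i|(1-1/m_1)^{|S|/150}$ of them. Since $|\Pi^i|\ge2^{|S|}$, the total time is $O^*(|\Pi|(1-1/m_1)^{|S|/150})$.

\emph{Few binding states.} At any equilibrium missed so far, the binding states of all agents lie in a set $Z$ with $|Z|\le|S|/50$. Enumerate all such sets $Z$ and all restrictions of $\pi$ to $Z$. It remains to choose $y^i\in Y^i:=(A^i)^{S\setminus Z}$ for each $i$. Say that agent $i$ \emph{accepts} $y^{-i}$ if the resulting $\pi^{-i}$ satisfies
\[
\phi^i(\pi^{-i})=\varphi^i,\qquad\pi^i(s)\in O^i_s(\pi^{-i})\ \ \forall s\in Z,\qquad O^i_s(\pi^{-i})=A^i\ \ \forall s\notin Z .
\]
These conditions do not involve $y^i$. Any $y$ that all agents accept gives an equilibrium with the required grid values, and every missed equilibrium with those values arises in this way.

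Put $Y:=\prod_i|Y^i|$ and $Y_0:=\min_i|Y^i|\ge2^{0.98|S|}$. The acceptance tables take time $O^*(Y/Y_0)$ to compute. For $n=2$, the two conditions concern different components and can be solved separately. For $n=3$, we need a triangle in a tripartite graph with parts $Y^1,Y^2,Y^3$. Cut each part into at most $2|Y^i|/Y_0$ pieces of size at most $Y_0$. Search each triple of pieces by one matrix multiplication \citep{IR78}, which takes time $O^*(Y_0^{\log_27})$ \citep{Str69}. In both cases the time is
\[
O^*\big(Y\cdot Y_0^{\log_27-3}\big)=O^*\big(Y\,2^{-0.188|S|}\big).
\]
Summing $Y$ over the restrictions to a fixed $Z$ gives $|\Pi|$. The binary entropy of $1/50$ is below $0.142$, so there are at most $2^{0.142|S|}$ sets $Z$. The second search thus takes time $O^*(|\Pi|\,2^{-0.046|S|})$.

Both searches save a factor exponential in $|S|$, at a rate that depends only on the action sets. Since $|\Pi|=|A|^{|S|}$, the theorem follows. \qed

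\section{Illustrative Examples}\label{sec:examples}

Consider two binary variables $s\to t$ with forbidden patterns $(0,0)$ and $(1,1)$. Four labels occur, and we may number them so that $e(s,0)=1$, $e(s,1)=2$, $e(t,0)=4$ and $e(t,1)=8$. The paths are $(s)$, $(t)$ and $(s,t)$. Among the positions they can occupy, the bad ones are $5$ and $10$. In base $B=10$, with these two positions underlined, we get:
\[
\begin{array}{ccc}
(x_s,x_t)&F_V(x)&\text{solution}\\\hline
(0,0)&0.1001\underline{1}0000\underline{0}&\text{no}\\
(1,0)&0.0101\underline{0}1000\underline{0}&\text{yes}\\
(0,1)&0.1000\underline{0}0011\underline{0}&\text{yes}\\
(1,1)&0.0100\underline{0}0010\underline{1}&\text{no}
\end{array}
\]
Further constraints of the same local type reuse the same positions. Only the base has to grow, to prevent carries.

Next, take three agents with three actions each, as in the experiments of \citet{KDS26}, and let $|S|$ grow. The table shows the infimum of the bases $\mu$ for which time $O^*(\mu^{|S|})$ is attainable, under Assumption~\ref{assm:seth} and the hypotheses of the cited theorems. It is asymptotic and says nothing about small games.
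\begin{center}
\begin{tabular}{llll}
Tolerances & Welfare & Base & Reason\\\hline
zero, strict equilibria & sum or product & $9$ & Theorem~\ref{thm:strict}\\
zero, ties allowed & sum or product, within $|S|^{-c}$ & less than $27$ & Theorem~\ref{thm:ties}\\
positive and finite & sum or product & $27$ & Theorem~\ref{thm:main}\\
infinite & product & $27$ & Theorem~\ref{thm:main}\\
infinite & sum & $1$ & a single MDP
\end{tabular}
\end{center}
For the product in the first row, add a constant to all rewards of $G'$ to make the utilities positive. This does not change the equilibria.

\section{Conclusion}\label{sec:conclusion}

Under SETH, selecting an optimal pure stationary equilibrium with positive tolerances requires essentially exhaustive search, for product welfare and for sum welfare with finite tolerances. On regular games, efficient dynamics can bring the dependence on $|\Pi|$ down to linear with one bit per stage. Neither richer messages nor better exploration can lower that exponent. With zero tolerance, the exponent is smaller when equilibria are strict, and also for two or three agents under the conditions of Theorem~\ref{thm:ties}.

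Two questions remain open. The degree $c$ in Theorem~\ref{thm:main} grows as $\delta$ decreases, and we do not know whether one fixed degree suffices, as it does for the margin in Theorem~\ref{thm:strict}. We also do not know whether Theorem~\ref{thm:ties} extends to four or more agents, where the triangle becomes a clique in a hypergraph.

\appendix

\section{Proof of Lemma \ref{lem:source}}\label{app:source}

We use two published results.
\begin{itemize}
\item \emph{Isolation} \citep{CIKP08}. As $h\to\infty$, the optimal randomized exponents of $h$-SAT and of $h$-SAT with at most one satisfying assignment have the same limit. Hence Assumption~\ref{assm:seth} also holds under this promise.
\item \emph{Sparsification} \citep{IPZ01,IP01}. For all $h$ and $\eta>0$, an $h$-CNF formula on $\nu$ variables can be written in time $O^*(2^{\eta\nu})$ as a disjunction of at most $2^{\eta\nu}$ $h$-CNF formulas on the same variables. In each of them, every variable occurs in a number of clauses bounded in terms of $h$ and $\eta$.
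\end{itemize}

Suppose that the lemma fails for some $q$ and $\delta$, so that a fast algorithm exists for all $k,d$. Choose an integer $b$ with $(1-\delta)(1+b^{-1}\log_2q)\le1-\delta/2$. Put $b':=\lceil b/\log_2q\rceil$, so that $2^b\le q^{b'}\le q2^b$.

Take an $h$-CNF formula with at most one satisfying assignment, and sparsify it with $\eta=\delta/4$. Each resulting formula also has at most one satisfying assignment. Split its variables into $\lceil\nu/b\rceil$ groups of size at most $b$, and encode the assignments of each group injectively by words in $\Sigma^{b'}$. Forbid the unused words. For each clause, forbid all combinations of words on the groups it touches that falsify it.

This gives a $(q,hb',d)$-system with $d$ independent of $\nu$, whose solutions correspond bijectively to the satisfying assignments. It has $M=b'\lceil\nu/b\rceil$ variables, so
\[
q^{(1-\delta)M}\le(q2^b)^{(1-\delta)(\nu/b+1)}=O\big(2^{(1-\delta/2)\nu}\big).
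\]
Run the assumed algorithm on each system, stop it at its time bound, and verify its output. For every $h$, this decides the original formula in time $O^*(2^{(1-\delta/4)\nu})$, which contradicts isolation. \qed

\section{Proof of Lemma \ref{lem:tolerant}}\label{app:tolerant}

We first analyze $G^0_\tau$ with the tolerances $\heps$. For a profile $\pi$, let $x$ be its restriction to $V$ and put $X:=\gamma(F_V(x)-\tau)/M$. By Proposition~\ref{prop:encode}, $X$ is a multiple of $2\theta$ and $|X|<1/M$. Since $\tau$ is a target and the solution is unique, $X=0$ if and only if $x=x_*$.

\emph{Utilities.} By \eqref{eq:f}, the expected discounted reward that agent $i$ collects on $V$, starting from $s\in V$, is $z^if_x(s)$. So if all agents enter,
\begin{equation}\label{eq:enter}
U^i(\pi)=3u+z^iX-\lambda^i ,
\end{equation}
where $\lambda^i$ is the discounted loss at $\bot$. This loss is zero if $\pi^i(\bot)=0$. Otherwise it lies in $[\gamma^2\rho/2,\rho]$, because play is at $\bot$ at stage 2 with probability at least $1/2$. If some agent exits, $U^i(\pi)$ is the reward at $s_0$, reduced by $\gamma\rho$ when $\pi^i(\bot)\ne0$. All utilities are therefore at least $1/2$.

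\emph{Slacks.} Fix $i$, and suppose first that another agent exits. The best-response value of agent $i$ is $u$. If $i$ exits, then $\sigma^i\ge\heps^i-\rho\ge\rho$. If $i$ enters, then $\sigma^i\le1-u+\heps^i\le-1$.

Suppose next that all other agents enter. Entering yields less than $3u+1/M$. For large $M$, the best-response value is therefore $3u+\heps^i-\theta$. If $i$ exits, then again $\sigma^i\ge\rho$. If $i$ enters, then
\[
\sigma^i=\theta+z^iX-\lambda^i .
\]
This is an odd multiple of $\theta$ when $\lambda^i=0$. It is at most $-\theta$ when $\lambda^i>0$ and $M$ is large.

Thus $|\sigma^i|\ge\theta$ in every case. A profile in which some agents enter and others exit is not an $\heps$-equilibrium. A profile in which all enter is an $\heps$-equilibrium exactly when all $\lambda^i$ vanish and $\theta\pm X\ge0$, that is, when $\pi=\pi_*$. In every other $\heps$-equilibrium all agents exit and each receives at most $u$, whereas $U^i(\pi_*)=3u$.

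\emph{Products.} The product of the utilities at $\pi_*$ is $(3u)^n$. For $\pi\ne\pi_*$, it is at most
\[
\begin{cases}
(3u)^n\big(1-4\theta^2/(9u^2)\big)&\text{if all enter and all }\lambda^i=0,\\
(3u+1/M)^{n-1}(3u+1/M-\gamma^2\rho/2)&\text{if all enter and some }\lambda^i>0,\\
4u&\text{if exactly one agent exits},\\
u^n&\text{if two or more agents exit}.
\end{cases}
\]
Since $u>2$, the last three bounds stay a constant factor below $(3u)^n$ for large $M$. Hence $\SWp(\pi_*)-\SWp(\pi)\ge4\theta^2/(9u^2)$ for all $\pi\ne\pi_*$.

\emph{Perturbation.} Rewards are bounded by $4u$. By \eqref{eq:perturb}, passing to $G_\tau$ changes every utility, slack and welfare by $O(\theta^3)$. For large $M$, each slack keeps its sign and has absolute value at least $\theta/2$. Utilities remain at least $1/4$, the gap in product welfare remains at least $\theta^2/(3u^2)$, and (iii) holds. Replacing $\heps$ by $\epsilon$ only changes some slacks to $+\infty$.

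Finally, all transition probabilities of $G_\tau$ are positive. Both $1/\theta$ and all denominators are bounded by a polynomial in $|S|=M+2$ whose degree depends only on $D$. A sufficiently large $c$ gives all the claims. \qed

\section{Proof of Lemma \ref{lem:strict}}\label{app:strict}

Let $v^i$ be the value function of agent $i$ under $\pi$. The \emph{one-stage gain} of action $a^i$ at $s$ is
\[
\Delta^i(s,a^i):=r^i(s,a)+\gamma\sum_tp(t|s,a)v^i(t)-v^i(s),\qquad a=(a^i,\pi^{-i}(s)).
\]
The performance difference identity \citep{KL02} states that
\begin{equation}\label{eq:pdl}
U^i(\tilde\pi^i,\pi^{-i})-U^i(\pi)=\sum_s\kappa(s)\,\Delta^i(s,\tilde\pi^i(s)),
\end{equation}
where $\kappa(s)$ is the expected discounted number of visits to $s$ under $(\tilde\pi^i,\pi^{-i})$. In $G'$ we have $\kappa(s)\ge\gamma/(2|S|)$.

Let $v_0^i$ be the value function under the kernel $p_0$ and the discount factor $\beta=\gamma/2$, and let $\bar v_0^i$ be its average over $S$. Substitution into the Bellman equation shows that $v^i=v^i_0+\beta\bar v_0^i/(1-\gamma)$, and that the one-stage gains in the two games are equal. We compute them using $(p_0,\beta)$.

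Call a joint action \emph{valid} at a state if nobody is fined. The valid joint actions are those of $\Sigma$ on $V$, the all-zero and all-one actions at digit states, and the all-zero action elsewhere. The rules give two facts directly.
\begin{itemize}
\item[(a)] At an invalid joint action, some fined agent can avoid its fine by changing only its own action. On $V$, agent 1 can do so.
\item[(b)] An agent who deviates alone from a valid joint action is fined, except for agent 1 at a test state. On $V$, this uses $m_i\le m_1$.
\end{itemize}

Order the states as follows: test states, then $V$ in topological order, then digit states, then $\bot$. Every transition of $p_0$ moves strictly forward, apart from the loop at $\bot$, and none enters a test state. Suppose that $\pi$ is valid at all states after some $s\ne\bot$. At each possible successor of $s$, agents $i\ge2$ then have value $0$. Agent 1 has value $f_x(t)$, $2^lB^{-j}$ or $0$ there, and each of these lies in $[0,1)$. For every agent and joint action at $s$, the bonus plus the discounted continuation value thus lies in $[0,2]$. Avoiding a fine at $s$ therefore gains at least $1$, and incurring one loses at least $1$. The same is true at $\bot$, where actions do not affect the transition.

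If $\pi$ is invalid somewhere, apply (a) at the last such state. This gives a one-stage gain of at least $1\ge\theta'$.

If $\pi$ is valid everywhere, it is described by $x\in\Sigma^V$ and the numbers $\tau_W:=\sum_{t\in Q_W}v_0^1(t)$. The valid choices on $Q_W$ specify the binary expansions of the digits of $\tau_W$, so they correspond bijectively to $\cT_B$. By (b), all one-stage deviations lose at least $1$, except those of agent 1 at test states. A deviation of agent 1 at $(W,\pm)$ loses
\[
\theta'\pm\frac{\beta}{B}\big(F_W(x)-\tau_W\big).
\]
If $F_W(x)=\tau_W$, both losses equal $\theta'$. Otherwise $|F_W(x)-\tau_W|\ge B^{-D}$, and one of the two deviations gains at least $\theta'$.

Now apply \eqref{eq:pdl}. A profile that is valid everywhere and has $F_W(x)=\tau_W$ for all $W$ is a strict equilibrium. At any other profile, some agent gains at least $\gamma\theta'/(2|S|)$ by changing its action at one state. By Proposition~\ref{prop:encode}, suitable targets $\tau_W$ exist exactly when $x$ is a solution, and they are then unique. \qed

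\end{document}
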